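# Classical twins of quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum kernel methods are mostly applied to data with labels of classical origin, in the hope that a classically intractable kernel will uncover a rule that classical learners cannot find. We rule out a superpolynomial advantage of this kind over classical circuits, for a fixed input distribution, a convex Lipschitz loss and models of polynomially bounded norm. Every quantum kernel has a *classical twin*: a single kernel with polynomial-size circuits that attains the quantum prediction error bound for all label functions of a given polynomial circuit size at once. When labels can be resampled classically given the inputs, an explicit polynomial-time algorithm attains this bound without advice or access to the quantum kernel. A second algorithm then matches the mean squared error of ridge regression with any kernel, to any inverse-polynomial accuracy, from the same number of examples. For labels of quantum origin, the regularized geometric difference from the twin determines the largest advantage in squared error over all classical circuits, up to a polynomial change in circuit size. The real-valued engineered labels of Huang et al. attain this advantage. These results need no complexity assumption. Under the Diffie–Hellman assumption, an advantage returns if the labels are not classically computable, if the inputs depend on the label function, or if the quantum features feed a nonlinear learner.

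## Introduction

A quantum computer can place classical data in a feature space that appears to be out of reach of classical computation. Quantum kernel methods turn this ability into a learning algorithm with convex training and provable generalization [1–3]. In most proposed applications, however, the labels come from a person, a macroscopic measurement or a classical simulation. Nothing suggests that computing such a label requires a quantum computer. Whether a quantum kernel can still help is a central question about these methods.

A quantum learner can be ahead for two reasons [4]. The labeling rule may be hard to *evaluate* classically, as in the kernel built from discrete logarithms [5]. Alternatively, the rule may be easy to evaluate but hard to *identify* from examples, as in separations based on factoring [6, 7]. Only the second reason is available when the labels are classical.

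Huang et al. [1] introduced a general way to compare a quantum kernel with a classical one. They bound the prediction error by a model complexity, and show that the two complexities satisfy $s_{\mathrm C}\le g^2s_{\mathrm Q}$, where $g$ is the geometric difference between the kernels. A small $g$ therefore excludes an advantage in their bound. Later work found further obstructions in the spectrum of the kernel [8], its concentration [9], and its Fourier or tensor-network structure [10–12]. Each of these results restricts the kernel. They leave open whether a hard, well-behaved kernel can help with classical labels, although benchmarks give little sign of it [13]. The closest earlier work is that of Kübler, Buchholz and Schölkopf [8], who argue that an advantage needs an inductive bias that is hard to encode classically, and doubt that classical data supplies one.

In this work, we allow any kernel and ask where the labels come from. We show that, for a fixed input distribution, one classical kernel attains the quantum error bound for every classically computable label function. The factor $g$ disappears, even when $g$ is as large as possible. This statement covers convex Lipschitz losses, and the classical kernel is only shown to exist as a small circuit. We then give explicit algorithms for tasks whose labels can be resampled classically.

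The same construction addresses a second question from Ref. [1]. There, $g$ is formally minimized over all efficient classical kernels, and labels engineered to saturate it are conjectured to challenge classical learners. In practice such claims are checked against a chosen suite of models [1, 14, 15]. We prove that the regularized geometric difference from the twin accounts for all classical circuits of a given size, including those with no associated kernel. The labels engineered against the twin are nearly as hard as any that the quantum kernel can learn at unit norm.

The proofs adapt tools from classical learning theory. The twin comes from a vector-valued version of the potential argument behind the regularity lemma of Trevisan, Tulsiani and Vadhan [16], and is related to omniprediction and comparative learning [17, 18]. Our first algorithm follows online meta-learning [19, 20], with the difference that it searches over all Gram matrices. The second uses the estimator of Forster and Warmuth [21]. Behind it is the familiar fact that the second moments of the labels determine the best linear predictor [22]. Training on simulated labelings also underlies prior-fitted networks [23].

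## Results

### A. Setup and motivating example

Inputs $x$ are bit strings of a given length, drawn from a distribution $\mathcal D$. Labels $y$ lie in $[-1,1]$. A quantum kernel is
$$k^{\mathrm Q}(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad \|\phi(x)\|\le1,$$
where $\phi$ takes values in a real Hilbert space. A kernel model is a function $f_w(x)=\langle w,\phi(x)\rangle$.

For the fidelity kernel, $\phi(x)=\rho(x)$ is the encoded state. Any quantum neural network $\operatorname{Tr}(U^\dagger OU\rho(x))$ is then a kernel model with $\|w\|^2=\operatorname{Tr}(O^2)$. Normalized projected quantum kernels [1] are included as well. We assume nothing else about $\phi$, not even that a quantum computer can evaluate it.

On $N$ inputs with Gram matrix $K^{\mathrm Q}$, the model complexity $s_{\mathrm Q}$ is the least $\|w\|^2$ of a model that fits the labels exactly. The bounds of Ref. [1] on the absolute prediction error are $O(\sqrt{s_{\mathrm Q}/N})$ for the quantum kernel and $O(g\sqrt{s_{\mathrm Q}/N})$ for a classical one.

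We call a loss $\ell(z,y)$ *admissible* if it is convex and $1$-Lipschitz in $z$, with an efficiently computable subgradient $\ell'$. Examples are the absolute loss used in Ref. [1] and the hinge loss of support vector machines. The best loss available to a quantum model of norm at most $B$ is
$$L_{\mathrm Q}(B)=\min_{\|w\|\le B}\mathbb E\,\ell(f_w(x),y).$$
No training method or amount of data improves on it within this norm. We write $\mathcal C_S$ for the functions into $[-1,1]$ computed by Boolean circuits of size at most $S$.

Now suppose that $\phi$ has dimension $p$, and that each function in a large family $\mathcal F\subseteq\mathcal C_S$ equals some $f_w$. The coordinates of $\phi$ may be very hard to compute. Nevertheless, $\mathcal F$ spans a space of dimension at most $p$, so at most $p$ of its own members form a basis. These members are classical circuits, and linear regression on them learns the whole family.

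This example needs an exact fit and a small dimension. It also loses control of the norm, which sets the amount of data needed. We remove all three defects below.

### B. A classical twin for every quantum kernel

We train with one pass of online gradient descent [24]. Given a Gram matrix $K$ and a step size $\eta$, the pass computes, for $j=1,\dots,N$,
$$\hat y_j=-\eta\sum_{i<j}K_{ij}u_i,\qquad u_j=\ell'(\hat y_j,y_j).\tag{1}$$
For a kernel function $k$, the trained model $h$ is the average over $j$ of the functions $-\eta\sum_{i<j}u_ik(x_i,\cdot)$. Operation counts refer to real arithmetic. Finite precision is treated in the appendices.

**Theorem 1 (Classical twin).** *Fix a quantum kernel, a distribution $\mathcal D$, an admissible loss and integers $S,N$. There is a kernel $k^{\mathrm C}$ with $k^{\mathrm C}(x,x)\le1$, whose feature map is evaluated using at most $N$ circuits from $\mathcal C_S$, at most $N$ subgradients and $O(N^2)$ arithmetic operations, with the following properties. For any $B>0$, train it on $N$ independent examples with $\eta=B/\sqrt N$.*

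*(a) For every label function $f\in\mathcal C_S$, with $y=f(x)$,*
$$\mathbb E\,\ell(h(x),y)\le L_{\mathrm Q}(B)+\frac{2B}{\sqrt N}.\tag{2}$$

*(b) If the loss is the absolute loss, then for arbitrary labels*
$$\mathbb E|h(x)-y|\le L_{\mathrm Q}(B)+\frac{2B}{\sqrt N}+2\min_{f\in\mathcal C_S}\mathbb E|f(x)-y|.\tag{3}$$

The proof is given in Appendices A and B. The essential point is the order of the quantifiers. For one known $f$, the kernel $f(x)f(x')$ would do. The twin is fixed before the label function is chosen and serves the exponentially many members of $\mathcal C_S$ simultaneously.

By Eq. (2), $\lceil4B^2/\epsilon^2\rceil$ examples bring the twin within $\epsilon$ of every quantum model of norm $B$. The cost is polynomial whenever $S$ and $B$ are. This includes the regime $B^2<N$, in which the quantum error bound is informative. Neither the number of qubits nor the circuit depth enters.

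Equation (3) makes no assumption about the labels. If the quantum kernel learns them well, the error of the twin is at most about twice that of the best circuit of size $S$ designed with full knowledge of the rule. In this setting, a kernel advantage must come from the difficulty of evaluating the rule.

### C. Learning without the quantum kernel

The twin depends on $\phi$ and $\mathcal D$, and we do not claim that it is easy to find. We now show that it need not be found when the task comes from a classical process of the following kind.

**Definition 1.** A *task* is an exchangeable sequence of examples $(x_1,y_1),\dots,(x_N,y_N)$. The learner sees everything except $y_N$ and predicts $y_N$. The task is *classically labeled* if a classical polynomial-time sampler, given $X=(x_1,\dots,x_N)$, outputs a vector with the conditional distribution of $(y_1,\dots,y_N)$ given $X$.

In the main example, an efficient classical process draws a labeling circuit independently of the inputs. The circuit may be randomized, and the inputs may come from an arbitrary unknown distribution. This is the causal setting of Ref. [25]. The sampler simply draws another circuit and applies it to $X$. It is never asked to agree with the observed labels, which could be computationally hard.

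**Algorithm 1.** Given a step size $\eta$:

1. Choose $J\in\{1,\dots,N\}$ and $T\in\{1,\dots,N^2\}$ uniformly. Exchange examples $J$ and $N$, and set $K_1=0$.
2. For $t=1,\dots,T-1$, sample a labeling of the reordered inputs. Run Eq. (1) on it with $K_t$, obtaining a vector $u^{(t)}$. Let $K_{t+1}$ be the positive semidefinite matrix of trace at most $N$ nearest to $K_t+u^{(t)}u^{(t)\top}/N$ in Frobenius norm.
3. Run Eq. (1) with $K_T$ on the true labels before position $J$, and output $\hat y_J$.

**Theorem 2.** *Consider a classically labeled task.*

*(a) For an admissible loss and $\eta=B/\sqrt{2N}$, the output $\hat y$ of Algorithm 1 satisfies*
$$\mathbb E\,\ell(\hat y,y_N)\le\mathbb E\Big[\frac1N\sum_{j=1}^N\ell(f_w(x_j),y_j)\Big]+B\sqrt{\frac2N}.\tag{4}$$
*This holds for every feature map $\phi$, which may depend on $X$, and every $w$ with $\mathbb E\|w\|^2\le B^2$, which may depend on all inputs and labels.*

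*(b) For all $d$ and $M$, there is a classical algorithm, using $M$ calls to the sampler and time $\mathrm{poly}(M,N^d)$, such that*
$$\mathbb E(\hat y-y_N)^2\le\mathbb E(\hat y_{\mathrm Q}-y_N)^2+\frac{2N^d}{M+1}.\tag{5}$$
*Here $\hat y_{\mathrm Q}$ is the output of any learner whose mean prediction is, for each $X$, a polynomial of degree at most $d$ in the training labels.*

The proof is given in Appendix C. Take the absolute loss in Eq. (4), let $w$ be the interpolant of least norm, and set $B^2=\mathbb E\,s_{\mathrm Q}$. Then
$$\mathbb E|\hat y-y_N|\le\sqrt{2\,\mathbb E\,s_{\mathrm Q}/N}.$$
A classical algorithm thus meets the bound of Ref. [1] for the best quantum kernel, without knowing which kernel that is.

Part (b) compares actual errors at the same amount of data, with no restriction on the norm. The case $d=1$ covers ridge regression and minimum-norm interpolation with any kernel, provided the output is not clipped and the hyperparameters do not depend on the labels.

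Higher degrees reach beyond kernels. A quantum algorithm that makes $q$ coherent queries to binary labels has output probabilities of degree at most $2q$ in those labels [26]. It is therefore matched to within $\epsilon$ in time $\mathrm{poly}(N^q,1/\epsilon)$, however much quantum computation it spends on the inputs.

Knowledge of the sampler can also be removed, at least asymptotically.

**Corollary 1.** *Fix the absolute loss, or the hinge loss with labels $\pm1$, and a polynomial time bound. There is one classical polynomial-time algorithm with the following property. For every family of tasks with a uniform sampler within that time bound, and every sufficiently large problem size $n$, it satisfies Eq. (4) with an additional term $\sqrt{2\ln n/N}$.*

### D. Testing quantum advantage against all classical circuits

We now turn to labels generated by the quantum model. Define
$$e_S(f)=\min_{h\in\mathcal C_S}\mathbb E\,(f(x)-h(x))^2,\qquad \Delta(S)=\sup_{\|w\|=1}e_S(f_w).$$
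The quantum kernel learns each such $f_w$ to mean squared error at most $2/N$ (Appendix D). A classical model of size $S$ has error at least $e_S(f_w)$, whatever its architecture or training data. Hence $\Delta(S)$ is the largest prediction advantage, on labels of unit norm, that survives unlimited data.

For $N$ independent inputs and $\lambda>0$, we use the regularized geometric difference
$$g^2=\Big\|\sqrt{K^{\mathrm Q}}\,(K^{\mathrm C}+\lambda I)^{-1}\sqrt{K^{\mathrm Q}}\Big\|_\infty.\tag{6}$$
It reduces to the definition in Ref. [1] at $\lambda=0$. Following that work, the *engineered labels* are $y=\sqrt{K^{\mathrm Q}}\,v$, where $v$ is a unit top eigenvector of the matrix in Eq. (6). Let $f^*$ be their interpolant of least norm. We keep the labels real-valued.

**Theorem 3 (The geometric test is complete).** *Let $\lambda=\sqrt N$.*

*(a) For every kernel with $k^{\mathrm C}(x,x)\le1$ computed by a circuit of size $S_0$, there is $S'=\mathrm{poly}(S_0,N)$ such that*
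$$\frac{\mathbb E\,g^2}{\sqrt N}\ge\Delta(S')-\frac2{\sqrt N}.$$

*(b) For the twin of Theorem 1,*
$$\frac{\mathbb E\,g^2}{\sqrt N}\le\mathbb E\,e_S(f^*)+\frac4{\sqrt N}\le\Delta(S)+\frac4{\sqrt N}.$$

Part (a) is the direction anticipated by the bounds of Ref. [1]. Part (b) is the converse. Once the classical kernel is the twin, a large geometric difference is a lower bound on the error of every circuit of size $S$ on the engineered labels. Together, the two parts give
$$\mathbb E\,e_S(f^*)\ge\Delta(\mathrm{poly}(S,N))-6/\sqrt N.$$
If any unit-norm label function is hard for classical circuits, the engineered one is nearly as hard.

The two outcomes of the geometric test in Ref. [1] are also the only asymptotic possibilities.

**Corollary 2.** *Consider a family of quantum kernels and distributions indexed by $n$, and let $\lambda=1$. Classical kernels are normalized by $k^{\mathrm C}(x,x)\le1$. Exactly one of the following holds.*

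1. *For every polynomial $N(n)$, some polynomial-size classical kernel has $\mathbb E\,g^2\le6$ for all large $n$.*
2. *There is a polynomial $p$ such that, for every polynomial $N(n)$ and every polynomial-size classical kernel, $\mathbb E\,g^2\ge N/p(n)$ for infinitely many $n$.*

Both results are proved in Appendix D.

### E. Where an advantage survives

Theorem 1(a) uses three structural conditions. The labels are classically computable, the input distribution does not depend on the label function, and the model is linear in the quantum features. Each condition is needed.

**Proposition 1.** *Assume that the computational Diffie–Hellman problem is hard for polynomial-size circuits. In each of the following settings there is a binary task on which every polynomial-size classical learner has accuracy at most $1/2+o(1)$, while an efficient quantum learner has accuracy $1-o(1)$.*

1. *The inputs are uniform and the learner is a kernel method of unit norm, but the labels are not classically computable.*
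2. *The labels are classically computable and the learner is a kernel method of unit norm, but the input distribution depends on the label function.*
3. *The inputs are uniform, the label function is a classically sampled circuit, and the quantum computer never sees a label, but its output feeds a nonlinear classical learner.*

The constructions, in Appendix E, follow the usual cryptographic pattern [5–7].

## Discussion

Classical hardness of a kernel is often offered as the reason to expect a learning advantage. For a fixed input distribution, an admissible loss and polynomial norm, we have shown that this hardness gives no superpolynomial advantage over classical circuits on classically computable labels. The useful part of the kernel can be rebuilt from the label functions themselves. What remains matters for labels that classical circuits cannot compute, and the geometric difference measures it.

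The results have limits. They allow polynomial speed-ups, and they allow a quantum kernel to beat a particular classical baseline on a particular data set. They control classification error only through a convex surrogate. Tasks in which the input distribution varies with the rule fall outside Theorem 1, and fall under Theorem 2 only if their labels can be resampled classically. We also do not know whether a hard-margin classifier with superpolynomially small margin can escape the theorems.

Proposition 1 indicates where to look next. An advantage on data of classical origin can come from structure hidden in the inputs, or from nonlinear processing of quantum features. Finding natural examples of either kind remains open.

## Appendix A: Construction of the twin

We build a classical feature map $\psi$ inside the Hilbert space of $\phi$. It can be far from $\phi$. We only need that classical circuits cannot exploit the difference. Expectations in this appendix are over $x\sim\mathcal D$.

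**Lemma 1.** *Fix $\phi$, $\mathcal D$, an admissible loss, $S$ and $\epsilon\in(0,1]$. There is a map $\psi$ with $\|\psi(x)\|\le1$ and $\mathbb E\|\phi-\psi\|^2\le1$ such that, for every $f\in\mathcal C_S$,*
$$\mathbb E\,\ell(\langle w,\psi\rangle,f)\le\mathbb E\,\ell(\langle w,\phi\rangle,f)+\epsilon\|w\|\quad\text{for all }w,\tag{A1}$$
$$\mathbb E\langle w,\phi-\psi\rangle^2\le\mathbb E(\langle w,\phi\rangle-f)^2+\epsilon^2\quad\text{for all unit }w.\tag{A2}$$
*For some $m\le\epsilon^{-2}$, the values of $\psi$ lie in a subspace of dimension at most $m$. Their coordinates are computed using $m$ circuits from $\mathcal C_S$, at most $m$ subgradients and $O(m^2)$ arithmetic operations.*

*Proof.* Start with $\psi=0$, and track $\Phi=\mathbb E\|\phi-\psi\|^2$, which is initially at most $1$. As long as one of the inequalities fails, we modify $\psi$ as follows.

Suppose that (A1) fails for $(w,f)$. Then $w\ne0$. Put $e=w/\|w\|$ and $u(x)=\ell'(\langle w,\psi(x)\rangle,f(x))$, so that $|u|\le1$. Convexity gives
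$$\epsilon\|w\|<\mathbb E\big[\ell(\langle w,\psi\rangle,f)-\ell(\langle w,\phi\rangle,f)\big]\le\mathbb E\big[u\,\langle w,\psi-\phi\rangle\big].$$
Set $\tilde\psi=\psi-\epsilon ue$. Then
$$\mathbb E\|\phi-\tilde\psi\|^2=\Phi-2\epsilon\,\mathbb E\big[u\langle e,\psi-\phi\rangle\big]+\epsilon^2\,\mathbb E u^2<\Phi-\epsilon^2.$$

Suppose instead that (A2) fails for $(w,f)$. Set $\tilde\psi=\psi+(f-\langle w,\psi\rangle)w$. This replaces the component of $\psi$ along $w$ by $f$ and leaves the orthogonal components unchanged. Hence
$$\mathbb E\|\phi-\tilde\psi\|^2=\Phi-\mathbb E\langle w,\phi-\psi\rangle^2+\mathbb E(\langle w,\phi\rangle-f)^2<\Phi-\epsilon^2.$$

In either case, replace $\psi$ by $\tilde\psi/\max(1,\|\tilde\psi\|)$. This is the projection onto the unit ball. The ball contains $\phi(x)$, so the distance to $\phi(x)$ does not increase. Since $\Phi\ge0$, the process stops after $m\le\epsilon^{-2}$ steps, and both inequalities then hold.

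Each step adds one direction to the span of the values of $\psi$. Express these $m$ directions in an orthonormal basis of their span. To evaluate $\psi(x)$, repeat the steps on the single input $x$. Each takes one circuit, at most one subgradient and $O(m)$ operations. No value of $\phi$ is needed. ∎

The twin is $k^{\mathrm C}(x,x')=\langle\psi(x),\psi(x')\rangle$, with $\epsilon=N^{-1/2}$.

*Finite precision.* To obtain a Boolean circuit, consider only violations with $2^{-b}\le\|w\|\le2^b$. In each step, round the coordinates of $w$ before defining the update, and round the new coordinates of $\psi$ toward zero. The size of a violation is Lipschitz in $w$, and $\Phi$ is Lipschitz in $\psi$. With $O(b+\log(1/\epsilon))$ bits, each step therefore still lowers $\Phi$ by $\epsilon^2/2$. The number of steps at most doubles. Inequality (A2) is unchanged, and (A1) holds for $\|w\|\le2^b$ up to an additive $2^{1-b}$.

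## Appendix B: Prediction error bound for the twin

The following form of the gradient descent bound lets the learner and its competitor use different kernels.

**Lemma 2.** *Run Eq. (1) with a positive semidefinite matrix $K$. For any vectors $\phi_1,\dots,\phi_N$ with Gram matrix $K'$, and any $w$,*
$$\sum_{j=1}^N\big[\ell(\hat y_j,y_j)-\ell(\langle w,\phi_j\rangle,y_j)\big]\le\frac{\|w\|^2}{2\eta}+\frac\eta2\operatorname{Tr}K+\frac\eta2\,u^\top(K'-K)u.$$

*Proof.* By convexity, the left side is at most $\sum_ju_j\hat y_j-\langle w,\sum_ju_j\phi_j\rangle$. Since $|u_j|\le1$,
$$\sum_ju_j\hat y_j=-\frac\eta2\Big(u^\top Ku-\sum_jK_{jj}u_j^2\Big)\le-\frac\eta2u^\top Ku+\frac\eta2\operatorname{Tr}K.$$
Moreover, $-\langle w,\sum_ju_j\phi_j\rangle\le\|w\|^2/(2\eta)+(\eta/2)\,u^\top K'u$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 1.* Let $w$ attain $L_{\mathrm Q}(B)$. Apply Lemma 2 with $K=K'=K^{\mathrm C}$ and the vectors $\psi(x_j)$. For $\eta=B/\sqrt N$, its right side is at most $B\sqrt N$.

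The function used to predict $y_j$ depends only on the earlier examples. Therefore $\mathbb E\,\ell(\hat y_j,y_j)$ is its expected loss on a fresh example. Averaging over $j$ and using convexity,
$$\mathbb E\,\ell(h(x),y)\le\mathbb E\,\ell(\langle w,\psi(x)\rangle,y)+B/\sqrt N.$$
Part (a) follows from (A1). For part (b), take any $f\in\mathcal C_S$ and put $\delta=\mathbb E|f-y|$. The triangle inequality and (A1) give
$$\mathbb E|\langle w,\psi\rangle-y|\le\mathbb E|\langle w,\phi\rangle-f|+\frac B{\sqrt N}+\delta\le L_{\mathrm Q}(B)+\frac B{\sqrt N}+2\delta.\qquad∎$$

## Appendix C: Proofs for classically labeled tasks

### 1. Convex Lipschitz losses

*Proof of Theorem 2(a).* By exchangeability, the reordered examples have the original joint distribution and are independent of $J$. Let $X$ denote the reordered inputs.

For the analysis, continue step 2 for $M=N^2$ rounds. Write $y^{(t)}$ for the sampled labelings and $\hat y^{(t)}$ for the predictions. Given $X$, the true labeling has the same distribution as $y^{(t)}$, and both are independent of $K_t$. The expected loss of the algorithm is therefore
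$$\frac1{MN}\sum_{t=1}^M\sum_{j=1}^N\mathbb E\,\ell\big(\hat y^{(t)}_j,y^{(t)}_j\big).\tag{C1}$$

Fix $X$. The matrix $K^{\mathrm Q}$ lies in the convex set onto which the algorithm projects. Put $a_t=u^{(t)\top}(K^{\mathrm Q}-K_t)u^{(t)}$. Projection does not increase the distance to $K^{\mathrm Q}$, and $\|u^{(t)}\|^2\le N$, so
$$\|K^{\mathrm Q}-K_{t+1}\|_F^2\le\|K^{\mathrm Q}-K_t\|_F^2-\frac{2a_t}N+1.$$
Summing over $t$ and using $\|K^{\mathrm Q}\|_F\le N$ gives
$$\sum_{t=1}^Ma_t\le\frac N2(N^2+M)=MN.\tag{C2}$$

Apply Lemma 2 in each round, with $K'=K^{\mathrm Q}$ and the vector $w$ associated with $(X,y^{(t)})$. Sum over the rounds, and use $\operatorname{Tr}K_t\le N$ and Eq. (C2). Each pair $(X,y^{(t)})$ is distributed as the original task. Thus (C1) is at most
$$\mathbb E\Big[\frac1N\sum_j\ell(f_w(x_j),y_j)\Big]+\frac{B^2}{2\eta N}+\frac\eta2+\frac\eta2.$$
The stated value of $\eta$ gives Eq. (4). ∎

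Lemma 2 holds for whichever feasible matrices are used. Computing the projections to polynomially many bits therefore changes the bound by an exponentially small amount.

*Proof of Corollary 1.* Use each of the first $n$ probabilistic Turing machines as a candidate sampler. Stop each at the time bound and replace malformed outputs by zeros. Run Algorithm 1 for all candidates with a common $J$. During the final pass, clip their predictions to $[-1,1]$ and combine them by exponential weights. The internal updates of each candidate are unchanged.

Clipping does not increase either loss and confines it to $[0,2]$. For convex losses in this range, exponential weights has total loss at most $\sqrt{2N\ln n}$ above that of the best of $n$ candidates over $N$ rounds [27, Theorem 2.2]. For large $n$, the true sampler is a candidate. Averaging over $J$ divides the extra loss by $N$. ∎

### 2. Learners of low degree in the labels

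*Proof of Theorem 2(b).* Fix $X$. Let $y^{(0)}$ be the true labeling and $y^{(1)},\dots,y^{(M)}$ the sampled ones. These $M+1$ vectors are independent and identically distributed.

Form a matrix $V$ whose row $t$ lists all monomials of degree at most $d$ in $y^{(t)}_1,\dots,y^{(t)}_{N-1}$. It has $\binom{N-1+d}{d}\le N^d$ columns. Let $P$ be the orthogonal projector onto its column space, and put
$$b_t=y_N^{(t)},\qquad z_t=\sum_{t'\ne t}P_{tt'}b_{t'},\qquad\hat b_t=(1-P_{tt})z_t.$$
The algorithm outputs $\hat b_0$, which does not involve the unknown $b_0$. This is the Forster–Warmuth estimator [21], applied across labelings. It needs only exact rational linear algebra. We include its analysis.

We have $b_t-(Pb)_t=(1-P_{tt})b_t-z_t$. Since $0\le P_{tt}\le1$ and $|b_t|\le1$, expanding the squares gives
$$(b_t-\hat b_t)^2-(b_t-(Pb)_t)^2=(2P_{tt}-P_{tt}^2)(b_t^2-z_t^2)\le2P_{tt}.$$
Also, $\operatorname{Tr}P\le N^d$, and $Pb$ is the least-squares fit to $b$. Hence, for every coefficient vector $c$,
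$$\sum_{t=0}^M(b_t-\hat b_t)^2\le\sum_{t=0}^M\big(b_t-(Vc)_t\big)^2+2N^d.$$

Choose $c=c(X)$ so that $(Vc)_0$ is the mean prediction of the competing learner. By symmetry among the rows, all terms within each sum have the same expectation. Therefore
$$\mathbb E(b_0-\hat b_0)^2\le\mathbb E\big(b_0-(Vc)_0\big)^2+\frac{2N^d}{M+1}.$$
By Jensen's inequality, the internal randomness of the competitor can only increase its squared error. Averaging over $X$ proves Eq. (5). ∎

## Appendix D: Proofs for the geometric difference

### 1. A small geometric difference gives small circuits

Let $\|w\|=1$, $y_j=f_w(x_j)$ and $A=K^{\mathrm C}+\lambda I$. The Cauchy–Schwarz inequality gives $yy^\top\preceq K^{\mathrm Q}$, and hence $y^\top A^{-1}y\le g^2$.

Successive Schur complements give the identity [28]
$$y^\top A^{-1}y=\sum_{j=1}^N\frac{(y_j-\tilde y_j)^2}{\sigma_j},$$
where
$$\tilde y_j=A_{j,<j}A_{<j,<j}^{-1}y_{<j},\qquad\sigma_j=A_{jj}-A_{j,<j}A_{<j,<j}^{-1}A_{<j,j}.$$
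Here $\tilde y_j$ is the prediction of ridge regression trained on the first $j-1$ examples, and $0<\sigma_j\le1+\lambda$. It follows that
$$\frac1N\sum_{j=1}^N\mathbb E(y_j-\tilde y_j)^2\le\frac{(1+\lambda)\,\mathbb E\,g^2}N.\tag{D1}$$
For $k^{\mathrm C}=k^{\mathrm Q}$ and $\lambda=1$ we have $g\le1$. The average of the $N$ ridge predictors then has error at most $2/N$, as claimed in the main text.

For a classical kernel, some $j$ and some training set give a ridge predictor whose population error is at most the right side of Eq. (D1). Store that training set and its coefficients in a circuit, and clip the output to $[-1,1]$. For $\lambda\ge1$ the coefficient vector has norm at most $\sqrt N$, so it can be rounded to few bits. Thus, for any $\tau>0$, there is $S'=\mathrm{poly}(S_0,N,\log(1/\tau))$ with
$$\Delta(S')\le\frac{(1+\lambda)\,\mathbb E\,g^2}N+\tau.\tag{D2}$$

*Proof of Theorem 3(a).* Take $\lambda=\sqrt N$ and $\tau=N^{-1/2}$ in Eq. (D2), and use $g^2\le N/\lambda=\sqrt N$. ∎

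### 2. The engineered labels are hard

Let $\psi$ be given by Lemma 1. Write
$$r=\phi-\psi,\qquad R=\mathbb E[r\otimes r],\qquad\hat R=\frac1N\sum_jr(x_j)\otimes r(x_j).$$
We have $\|r\|\le2$ and $\operatorname{Tr}R\le1$. Independence of the inputs gives
$$\mathbb E\|\hat R-R\|_\infty\le\big(\mathbb E\|\hat R-R\|_F^2\big)^{1/2}\le\big(\mathbb E\|r\|^4/N\big)^{1/2}\le2/\sqrt N.\tag{D3}$$

Suppose that $K^{\mathrm Q}\ne0$. The top eigenvector $v$ lies in the range of $K^{\mathrm Q}$. Hence $f^*=f_{w^*}$, where
$$w^*=\sum_j\big((K^{\mathrm Q})^{-1/2}v\big)_j\,\phi(x_j),\qquad\|w^*\|=1,$$
with the inverse taken on the range. If $K^{\mathrm Q}=0$, then $g=0$, and we let $w^*$ be any unit vector.

The minimum value of the ridge objective is $\lambda y^\top(K^{\mathrm C}+\lambda I)^{-1}y$. For the engineered labels this gives
$$\lambda g^2=\min_a\Big[\sum_j\big(y_j-\langle a,\psi(x_j)\rangle\big)^2+\lambda\|a\|^2\Big].$$
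Since $\psi$ and $\phi$ take values in the same space, we may choose $a=w^*$. Therefore
$$\lambda g^2\le N\langle w^*,\hat Rw^*\rangle+\lambda.\tag{D4}$$

*Proof of Theorem 3(b).* Inequality (A2) holds for all unit vectors, including the data-dependent $w^*$. With $\epsilon^2=1/N$, it gives $\langle w^*,Rw^*\rangle\le e_S(f^*)+1/N$. Divide Eq. (D4) by $N$, set $\lambda=\sqrt N$, and use Eq. (D3):
$$\frac{\mathbb E\,g^2}{\sqrt N}\le\mathbb E\,e_S(f^*)+\frac1N+\frac2{\sqrt N}+\frac1{\sqrt N}.$$
Finally, $e_S(f^*)\le\Delta(S)$ because $\|w^*\|=1$. ∎

### 3. The dichotomy

*Proof of Corollary 2.* Suppose first that, for every polynomial $p$, there is a polynomial $S$ with $\Delta(S(n))\le1/p(n)$ for all large $n$. Given $N$, choose $S$ with $\Delta(S)\le1/(2N^2)$, and apply Lemma 1 with $\epsilon^2=1/(2N^2)$. By (A2), $\|R\|_\infty\le N^{-2}$.

Let $G$ be the Gram matrix of $r(x_1),\dots,r(x_N)$, so that $\|G\|_\infty=N\|\hat R\|_\infty$. Its diagonal entries are at most $4$. Its off-diagonal part has expected squared Frobenius norm at most
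$$N^2\operatorname{Tr}(R^2)\le N^2\|R\|_\infty\operatorname{Tr}R\le1.$$
Thus $\mathbb E\|G\|_\infty\le5$. Equation (D4) with $\lambda=1$ gives $\mathbb E\,g^2\le6$.

Otherwise, there is a polynomial $p_0$ such that, for every polynomial $S$, we have $\Delta(S(n))>1/p_0(n)$ infinitely often. Apply Eq. (D2) with $\lambda=1$ and $\tau=1/(2p_0)$. Every polynomial-size kernel then has $\mathbb E\,g^2\ge N/(4p_0)$ infinitely often.

The two cases are incompatible, as the choice $N=7p$ shows. ∎

## Appendix E: Necessity of the hypotheses

Let $\gamma$ generate a public subgroup of prime order in the multiplicative group modulo an $n$-bit prime. The assumption is that, for some family of such groups, no polynomial-size circuit computes $\gamma^{ac}$ from $A=\gamma^a$ and $U=\gamma^c$ with non-negligible probability, for uniform $a,c$. For $z\in\{0,1\}^n$, define
$$b(A,U,z)=(-1)^{z\cdot\gamma^{ac}},$$
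where the group element is read as a bit string. We use three facts.

- A quantum computer evaluates $b$ efficiently by computing a discrete logarithm [29].
- No polynomial-size circuit predicts $b$ on uniform inputs with non-negligible advantage. By the Goldreich–Levin theorem [30], such a predictor would yield a polynomial-size circuit that recovers $\gamma^{ac}$ with non-negligible probability.
- Given $A$, labeled examples $(U,z,b(A,U,z))$ can be generated classically, by choosing $c,z$ and computing $\gamma^c$ and $A^c$.

*Proof of Proposition 1.* For setting 1, take uniform inputs $x=(A,U,z)$ and labels $b(x)$. The one-dimensional feature map $\phi(x)=b(x)$ fits these labels with unit norm and learns them from one example.

For setting 2, draw $a$ once, and use $A=\gamma^a$ in every input. The label function $(-1)^{z\cdot U^a}$ is now a small classical circuit. The same quantum kernel learns it.

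For setting 3, again draw $a$ once. The input $(i,j,U,z)$ is uniform, with $i,j\in\{1,\dots,n\}$. The label is $(-1)^{A_j}$ if $i=1$, where $A_j$ is bit $j$ of $A$, and it is $b(A,U,z)$ otherwise. This label function is a classical circuit drawn independently of the inputs.

The quantum computer supplies the feature $c=\log_\gamma U$. With $\lceil2n^2\ln n\rceil$ examples, every pair $(1,j)$ occurs except with probability at most $1/n$. A classical algorithm then reads $A$ from the labels and predicts using $A^c$.

In each setting, a reduction that receives a challenge $(A,U,z)$ can generate a correctly distributed training set by the third fact. It then uses the challenge as the test input. By the second fact, a polynomial-size classical learner has accuracy at most $1/2+o(1)$, averaged over the task. In setting 3, the inputs with $i=1$ contribute at most $1/n$. ∎

The learner in setting 3 reads only $n$ labels, at positions determined by the inputs, so its mean prediction has degree at most $n$ in the labels. Under the same assumption, the running time in Theorem 2(b) therefore cannot be made polynomial in $d$.
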